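# The Exact Value of Efficiently Generated Features in Two-view Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When two views are independent given the label, a few features learned from unlabeled data carry the optimal predictor (Ando & Zhang, 2007). We ask how much of this benefit survives when the features must be computed in polynomial time. We study a non-degenerate two-view model whose second view is a weak-signal logistic regression in $d$ dimensions. Assuming that learning parity with noise is hard, we determine the minimax risk of efficient feature generation, including its leading constant. No efficient encoder with $o(d)$ output bits improves asymptotically on supervised learning, however large the encoder and its training corpus. Yet a single feature would suffice, and co-training makes full use of the same data with $O(d^{0.01})$ labels. The proof rests on a Cramér–Rao inequality for efficient learners that holds for an arbitrary second view with noisy labels.

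## 1. Introduction

A learner with labeled and unlabeled data can use them in either order. Co-training (Blum & Mitchell, 1998) starts from the labels and propagates them to the unlabeled examples. Feature generation, now usually called pretraining, starts from the unlabeled examples and passes a representation to a supervised learner. Ando and Zhang (2007) gave two arguments for the second order. By Bayes' rule, unlabeled data only modify the prior, so they can be processed first. Moreover, when two views are conditionally independent, a few features suffice to record the result. Neither argument accounts for the computation needed to find the features.

Earlier work related to this issue falls into two groups. The first is statistical. Guarantees for two-view features have been extended in many directions (Kakade & Foster, 2007; Lee et al., 2021; Tosh et al., 2021, for example), assuming linear models or access to a good solution of the auxiliary problem. The cost of compressing data held by separate parties is also well studied (Hadar et al., 2019; Barnes et al., 2020). Those lower bounds do not apply to an encoder that sees the whole sample, since it could compute the estimator itself.

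The second group is computational. Azar and Nadler (2024) give low-degree evidence that labels make a limited unlabeled sample easier to exploit. Closest to our work are incompressible encryption (Dziembowski, 2006; Guan et al., 2022) and the resulting kind of separation, in which efficient algorithms need large models or summaries (Garg et al., 2022; Dinur et al., 2023). These results concern tasks assembled from cryptographic primitives, and they bound the size of what is stored. They do not give a learning curve for a standard statistical model.

This paper considers $n$ labeled and $m$ unlabeled examples. The first view is a short bit string, present in half of the examples, and a parity of its bits equals the label. The second view is Gaussian in $\mathbb R^d$ and follows a logistic model with weight norm $\beta=o(1/\sqrt{\ln d})$. A feature generator of any polynomial size reads the inputs but no labels. It passes $S$ bits to the supervised learner at training time and $k$ bits for the test example.

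Our contribution is to show that the best excess squared risk attainable in polynomial time is asymptotically

$$
\frac{\beta^2}{1+\beta^2N/d},\qquad\text{where}\quad N=n+\frac m2\Bigl(1-4^{-2(k+S/d)/m}\Bigr). \tag{1}
$$

The lower bound assumes hardness of learning parity with noise (LPN). The matching algorithm needs enough labels to learn the parity, and room in $S$ to pass on some first views. For a fixed signal strength, with noise bounded away from zero, we obtain the same law up to constant factors.

In contrast, co-training attains (1) with $N=n+m/2$. Without a time limit, one feature attains it with $N=m/2$ and no labels. Thus the order in which the data are used can change the risk by an arbitrary polynomial factor, for purely computational reasons. This parallels the empirical finding that task-agnostic use of unlabeled data benefits from large models, while task-specific use can work with small ones (Chen et al., 2020).

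## 2. Two-stage Learning and Limited Computation

Throughout, $d\to\infty$, and $n,m,S,k$ are bounded by polynomials in $d$. An algorithm is *efficient* if it is a randomized circuit of polynomial size. Real numbers are handled with polynomially many bits of precision. A quantity is *negligible* if it is $d^{-\omega(1)}$. Information is measured in bits.

A *two-stage learner with budget $(S,k)$* works as follows.

- The first stage receives the inputs of all $n+m$ training examples, without labels, and computes $M_1\in\{0,1\}^S$. From the same inputs and the test input, it also computes $M_2\in\{0,1\}^k$.
- The second stage receives the $n$ labeled examples, the test input, $M_1$ and $M_2$. It outputs a prediction $f\in[-1,1]$.

The stages may share random coins. The learner is efficient if both stages are.

This definition covers the usual ways of using unlabeled data first. A prior, regularizer or pretrained model that is stored in $S$ bits, and then fine-tuned in any way, has budget $(S,0)$. A frozen encoder with $k$ output bits has budget $(nk,k)$: take $M_1$ to be the features of the labeled examples and $M_2$ those of the test example. The size of that encoder is not charged, so it may contain the entire corpus. In both cases the second stage may use the raw inputs as well.

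We use the following standard assumption (Blum et al., 1993).

**Assumption (LPN)** *Fix any constant $\tau\in(0,1/2)$ and draw $\sigma$ uniformly from $\mathbb F_2^\ell$. Consider polynomially many samples $(a,\ \sigma\cdot a+e)$, with $a$ uniform in $\mathbb F_2^\ell$ and $e\sim\mathrm{Bernoulli}(\tau)$. Circuits of size polynomial in $\ell$ distinguish them from uniform samples only with advantage $\ell^{-\omega(1)}$.*

Replacing one row at a time gives the same conclusion for samples $(a,\ Aa+e)$. Here $A$ is a fixed uniformly random matrix with polynomially many rows, and $e$ has independent $\mathrm{Bernoulli}(\tau)$ entries.

## 3. Two-view Model with a Parity View

Let $r=2\ell$ satisfy $d^{c_0}\le r=o(d)$ for some constant $c_0>0$. For $s,u\in\mathbb F_2^r$, write $\chi_s(u)=(-1)^{s\cdot u}$. Let $\nu$ be a distribution on $\mathbb R^d$, and let $\eta:\mathbb R^d\to[-1,1]$ have mean zero under $\nu$. Given a *key* $s\ne0$, an example with label $y\in\{\pm1\}$ is generated by

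$$
z\sim\nu,\qquad \mathbf E[y\mid z]=\eta(z),\qquad u\text{ uniform on }\{u:\chi_s(u)=y\}. \tag{2}
$$

The second view is $z$. The first view is $u$, except that it is missing with probability $1/2$, independently of everything else.

The views are independent given $y$. If $\eta\ne0$, the model is non-degenerate in the sense of (Ando & Zhang, 2007). Indeed, the two auxiliary problems "$u$ is present and $\chi_s(u)=\pm1$" have linearly independent regression functions $(1\pm\eta(z))/4$.

The key is easy to learn from labels. A wrong key survives a labeled example with probability $3/4$. Hence for $n\ge3r$, Gaussian elimination finds $s$ except with negligible probability $2^r(3/4)^n$. Examples whose first view is present are then predicted perfectly. We therefore measure the excess squared risk on the other examples:

$$
R=\mathbf E\,\bigl(f-\eta(z_0)\bigr)^2 .
$$

Here $f$ is the prediction at a test input $z_0\sim\nu$ with missing first view. The expectation includes the training data.

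### 3.1. Many Keys for One Sample

LPN hides the key from the first stage. This alone gives no lower bound, because the second stage learns the key and succeeds when the budget is large enough. We need to change the data, in a way that even a holder of the key cannot detect, so that the key is no longer determined by them.

This strategy comes from leakage-resilient cryptography (Naor & Segev, 2009; Goldwasser et al., 2010). We implement it with sparse sums of noisy parities, as used by Alekhnovich (2003).

Fix a constant $\kappa\in(0,1)$ and an odd constant $c\ge3$. For $A\in\mathbb F_2^{\ell\times\ell}$ and a set $T\subset\{1,\dots,\ell\}$ of size $c$, define $s_T=(A^\top1_T,\ 1_T)$. Then

$$
s_T\cdot(a,\ Aa+e)=1_T\cdot e. \tag{3}
$$

We compare two distributions on $\mathbb F_2^r$.

- $Q_A$ is the law of $(a,\ Aa+e)$, where $a$ is uniform and the bits $e_i$ are independent with $\mathbf E(-1)^{e_i}=\kappa^{1/c}$.
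- $U_s$ is the law under which $\chi_s(u)$ has mean $\kappa$, and $u$ is uniform given $\chi_s(u)$.

**Lemma 1** *Assume LPN. Choose $A$ and $T$ uniformly and let $s=s_T$. Given $s$, no efficient algorithm distinguishes polynomially many samples of $Q_A$ from samples of $U_s$ with non-negligible advantage.*

**Proof** Fix $T$ and an index $i^*\in T$. A prime will denote deletion of row or coordinate $i^*$. The vector $A^\top1_T$ is uniform and independent of $A'$.

Given $s$, a sample $u=(a,q)$ is determined by $(a,q',\omega)$, where $\omega=s\cdot u$. Under both distributions, $a$ is uniform, $\omega$ is independent of $a$, and $\mathbf E(-1)^\omega=\kappa$. Under $U_s$, the vector $q'$ is uniform and independent of $(a,\omega)$. Under $Q_A$, we have $q'=A'a+e'$, where $e'$ follows its conditional law given $1_T\cdot e=\omega$.

Under this conditional law, the bits outside $T$ are unchanged. Independently of them, the bits in $T\setminus\{i^*\}$ have a strictly positive distribution $\pi_\omega$ on $\mathbb F_2^{c-1}$ that does not depend on $\ell$.

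Let $K_\tau$ denote convolution with $c-1$ independent $\mathrm{Bernoulli}(\tau)$ bits. Its inverse preserves total mass and tends to the identity as $\tau\to0$. Thus, for a small constant $\tau<(1-\kappa^{1/c})/2$, both $K_\tau^{-1}\pi_0$ and $K_\tau^{-1}\pi_1$ are probability vectors. It follows that, given $\omega$, the vector $e'$ is distributed as $\mathrm{Bernoulli}(\tau)$ noise plus an independent, efficiently samplable vector $e''$.

Now take challenge samples $(a,q'')$ for matrix LPN with $\ell-1$ rows and noise rate $\tau$. Choose the first half of $s$ uniformly. For each sample, draw $\omega$ and $e''$, and set $q'=q''+e''$. This maps LPN samples to $Q_A$ and uniform samples to $U_s$. ■

Samples of $Q_A$ do not depend on $T$. They fit all $\binom\ell c$ keys equally well, and this number can exceed any given polynomial.

### 3.2. An Information Inequality for Efficient Learners

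Let $\mathcal O$ be the set of training examples that are labeled or have their first view present. For a real function $g(z,z_0)$, put $g_t=g(z_t,z_0)$ and

$$
\Xi=\sum_{t\in\mathcal O}\frac{y_t\,g_t}{1+y_t\,\eta(z_t)} .
$$

This is the score of the sample when $\eta$ is perturbed in the direction $g(\cdot,z_0)$. Hence $\mathbf E[f\,\Xi]$ measures how strongly the prediction responds to the perturbation.

We bound this response through a compression problem that involves neither the first view nor any computational limit. For independent $z_0,z_1,\dots,z_j\sim\nu$, let

$$
G(j)=\sup_{M_1,M_2}\ \sum_{t=1}^j\mathbf E\,\bigl(\mathbf E[g_t\mid M_1,M_2,z_0]\bigr)^2 .
$$

The supremum is over all $S$-bit functions $M_1$ of $(z_1,\dots,z_j)$ and all $k$-bit functions $M_2$ of $(z_0,z_1,\dots,z_j)$.

**Theorem 1** *Assume LPN. Fix constants $0<b_0<\kappa<1$ and $C>0$, and an efficient two-stage learner with budget $(S,k)$. There is a distribution of nonzero keys for which the following holds for all large $d$.*

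*Let $\nu$ be arbitrary, let $|\eta|\le b$ with $0<b\le b_0$, and put $p=1-b/\kappa$. Let $g(z,z_0)$ and $h(z_0)$ satisfy $\mathbf Eg^4\le d^C$ and $\mathbf Eh^2\le d^C$. Then, with $j\sim\mathrm{Binomial}(m,p/2)$,*

$$
\mathbf E[f\,\Xi]\le\frac1p\,\sqrt{\mathbf E(f-h)^2}\ \sqrt{n\,\mathbf Eg^2+\mathbf E\,G(j)}+d^{-C}. \tag{4}
$$

*This remains true if the second stage is also given $s$ and $u_t$ for all $t\in\mathcal O$.*

**Proof** Draw $s=s_T$ as in Lemma 1, with $c$ to be chosen below. Since $c$ is odd, the vector $u^*=(0,\mathbf 1)$ satisfies $\chi_{s_T}(u^*)=-1$ for every $T$.

*Step 1: moving the score to uninformative examples.* Generate example $t$ as follows. Draw $z_t\sim\nu$, and independently declare the example *blank* with probability $p$.

- If it is blank, draw $u_t$ uniformly.
- Otherwise draw $\tilde u_t\sim U_s$ and an independent sign with mean $\eta(z_t)/b$. Set $u_t=\tilde u_t$ if the sign is positive, and $u_t=\tilde u_t+u^*$ if it is negative.

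Finally set $y_t=\chi_s(u_t)$.

We have $\mathbf E[y_t\mid z_t]=(1-p)\kappa\,\eta(z_t)/b=\eta(z_t)$. In both cases $u_t$ is uniform on its coset given $(y_t,z_t)$. Thus the example follows (2), and

$$
\Pr(t\text{ is blank}\mid s,u_t,z_t)=\frac{p}{1+y_t\eta(z_t)} .
$$

Let $\mathcal J$ be the set of blank examples in $\mathcal O$. The score has mean zero given $z_0$, so $\mathbf E[h\,\Xi]=0$. Consequently,

$$
\mathbf E[f\,\Xi]=\frac1p\,\mathbf E\Bigl[(f-h)\sum_{t\in\mathcal J}y_tg_t\Bigr]. \tag{5}
$$

*Step 2: changing the distribution.* Draw each $\tilde u_t$ from $Q_A$ instead of $U_s$, keeping $y_t=\chi_s(u_t)$. We claim that the expectation on the right of (5), and also $\mathbf E(f-h)^2$, change negligibly.

Condition on $z_0$, all $z_t$, the signs, the coins, the blank and missing indicators, and the vectors $u_t$ of the blank examples. Divide the two random variables by $(1+|h|)(1+\sum_t|g_t|)$ and $(1+|h|)^2$, respectively. They become $[-1,1]$-valued functions of $s$ and the $\tilde u_t$.

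With the conditioned values hard-wired, circuits of one fixed polynomial size compute these functions to exponential accuracy. Lemma 1 therefore applies uniformly over the hard-wired values. The two normalizers have polynomially bounded expectations, which proves the claim, uniformly in $\nu,\eta,g,h$.

*Step 3: averaging over the key.* We work in the changed distribution from now on. All inputs, and hence $M=(M_1,M_2)$, are now independent of $T$.

Let $\mathcal J'$ consist of the unlabeled members of $\mathcal J$, so $|\mathcal J'|\sim\mathrm{Binomial}(m,p/2)$. Let $\mathcal F$ be generated by $A$, the coins, the blank and missing indicators, all $u_t$, and the second views $z_t$ of the training examples outside $\mathcal J'$. Given $\mathcal F$, the points $z_0$ and $(z_t)_{t\in\mathcal J'}$ are independent draws from $\nu$. Also, $M_1$ and $M_2$ are functions of these points of the kind allowed in $G$. Hence $\hat g_t=\mathbf E[g_t\mid\mathcal F,M,z_0]$ satisfies

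$$
\mathbf E\sum_{t\in\mathcal J}\hat g_t^{\,2}\le n\,\mathbf Eg^2+\mathbf E\,G(|\mathcal J'|). \tag{6}
$$

The prediction and the labels are functions of $(\mathcal F,M,z_0,T)$. Conditioning further on $T$ does not change $\hat g_t$. Therefore

$$
\mathbf E\Bigl[(f-h)\sum_{\mathcal J}y_tg_t\Bigr]
=\mathbf E\Bigl[(f-h)\sum_{\mathcal J}y_t\hat g_t\Bigr]
\le\sqrt{\mathbf E(f-h)^2}\ \sqrt{\mathbf E\Bigl(\sum_{\mathcal J}y_t\hat g_t\Bigr)^2}. \tag{7}
$$

For a blank example write $u_t=(a_t,\ Aa_t+e_t)$. The vectors $e_t$ are independent and uniform. By (3), averaging $y_ty_{t'}$ over $T$ gives

$$
\Gamma_{tt'}=\mathbf E_T(-1)^{1_T\cdot(e_t+e_{t'})}.
$$

For $t\ne t'$, orthogonality of characters gives $\mathbf E\,\Gamma_{tt'}^2=\binom\ell c^{-1}$.

Expand the last square in (7). Its diagonal terms are bounded by (6). By Hölder's inequality and $\mathbf E\hat g_t^4\le\mathbf Eg^4$, the remaining terms total at most

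$$
(n+m)^2\binom\ell c^{-1/2}(\mathbf Eg^4)^{1/2}.
$$

Since $\ell\ge d^{c_0}/2$, a large constant $c$ makes this smaller than any prescribed inverse polynomial. Both factors in (7) are polynomially bounded, and $p$ is bounded away from zero. Combining (5), Step 2 and (7) gives (4). ■

The classical Cramér–Rao argument would credit the unlabeled data with their full Fisher information, of order $m\,\mathbf Eg^2$. The theorem replaces this by $\mathbf E\,G(j)$. Apart from the factor $1/p$, an efficient generator conveys no more than a compressor that never sees the first view.

### 3.3. Compression of a Gaussian View

From now on, $\nu=\mathcal N(0,I_d)$ and $\eta(z)=\psi(w\cdot z)$ for an unknown unit vector $w$. The link $\psi$ is known, odd, continuously differentiable and efficiently computable. It may depend on $d$. With $x\sim\mathcal N(0,1)$, let

$$
b=\sup|\psi|,\qquad \beta=\sup|\psi'|,\qquad \gamma=\mathbf E[x\psi(x)]=\mathbf E\,\psi'(x).
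$$

We assume that $\gamma>0$, and that $\beta$ and $1/\gamma$ are polynomially bounded. Note that $\gamma\le\min(1,\beta)$ and $\mathbf E[yz]=\gamma w$.

Define $F(j,B)=j(1-4^{-B/j})$, with $F(0,B)=0$. This function is concave, nondecreasing in both arguments, and homogeneous of degree one. It satisfies $F(j,B)\le\min(j,\ B\ln4)$. The effective sample size in (1) is

$$
N=n+F(m/2,\ k+S/d).
$$

**Lemma 2** *Let $\Pi=I-ww^\top$ and $g(z,z_0)=\psi'(w\cdot z)\,z^\top\Pi z_0$. Then*

$$
G(j)\le\beta^2d\;F(j,\ k+S/d).
$$

**Proof** Further conditioning can only increase the second moments that define $G$. We condition on $w\cdot z_t$ for $0\le t\le j$, and on $\|\Pi z_0\|$. What remains random is the matrix $Z$ with rows $\Pi z_t$ and the direction $v=\Pi z_0/\|\Pi z_0\|$. In coordinates on $w^\perp$, $Z$ is a standard Gaussian $j\times(d-1)$ matrix, and $v$ is independent and uniform on the unit sphere.

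For an orthonormal basis $v_1,\dots,v_{d-1}$, the vectors $Zv_i$ are independent. Hence

$$
\sum_iI(Zv_i;M_1)\le I(Z;M_1)\le S .
$$

The message $M_1$ does not depend on $v$, and $M_2$ adds at most $k$ bits. Averaging over a random basis shows that $I_v=I(Zv;M_1,M_2)$, computed for fixed $v$, has mean at most $k+S/(d-1)$.

The Gaussian rate–distortion bound (Cover & Thomas, 2006) says that a message with $I_v$ bits of information about a standard Gaussian vector in $\mathbb R^j$ leaves mean squared error at least $j\,4^{-I_v/j}$. Thus

$$
\mathbf E\,\bigl\|\mathbf E[Zv\mid M_1,M_2]\bigr\|^2\le F(j,I_v).
$$

Now $g_t=\psi'(w\cdot z_t)\,\|\Pi z_0\|\,(Zv)_t$ and $\mathbf E\|\Pi z_0\|^2=d-1$. Jensen's inequality gives $G(j)\le\beta^2(d-1)F(j,\ k+S/(d-1))$. The result follows from $F(j,\lambda B)\le\lambda F(j,B)$ with $\lambda=d/(d-1)$. ■

For the matching algorithm, we simulate a Gaussian channel by rejection sampling, in the manner of (Harsha et al., 2010).

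**Lemma 3** *Fix constants $\delta,\rho_0,C>0$. Let $0<\rho\le\rho_0$ and $D=1-4^{-\rho}$, and let $j$ be polynomially bounded. With shared coins, one can efficiently encode $\xi\sim\mathcal N(0,I_j)$ in $(\rho+\delta)j+O(\log d)$ bits, and efficiently decode a vector $\hat\xi$, so that $(\xi,\hat\xi)$ is within total variation $d^{-C}$ of*

$$
\bigl(\xi,\ D\xi+\sqrt{D(1-D)}\,\zeta\bigr),
$$

*where $\zeta$ is an independent standard Gaussian vector.*

**Proof** Split $\xi$ into blocks of length $L=\lceil C'\log d\rceil$, padding the last block with fresh Gaussians. For one block, let $\Lambda$ be the density of the desired conditional law of $\hat\xi$ relative to its marginal $\mathcal N(0,DI_L)$. Put $\Lambda_0=2^{L(\rho+\delta/2)}$.

The shared coins provide $2^{\lfloor L(\rho+\delta)\rfloor}$ independent candidates from the marginal. The encoder accepts each with probability $\min(1,\Lambda/\Lambda_0)$, and sends the index of the first accepted one.

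Under the desired joint law,

$$
\log_2\Lambda=L\rho+\frac{\|\hat\xi\|^2/D-\|\zeta\|^2}{2\ln2}.
$$

Both terms of the numerator are $\chi^2_L$ variables. Hence $\epsilon(\xi)=\Pr(\Lambda>\Lambda_0\mid\xi)$ has mean $2^{-\Omega(L)}$.

An accepted candidate has relative density proportional to $\min(\Lambda,\Lambda_0)$. Its law is therefore within $\epsilon(\xi)$ of the desired one. If $\epsilon(\xi)\le1/2$, all candidates are rejected with probability at most $\exp(-2^{L\delta/2-2})$. For a large constant $C'$, the errors over all blocks sum to at most $d^{-C}$. The number of candidates is polynomial. ■

### 3.4. Minimax Risk

The following theorem gives a lower bound for all efficient two-stage learners and an algorithm that meets it.

**Theorem 2** *(a) Assume LPN, and let $b\le b_0$ for a constant $b_0<1$. Every efficient two-stage learner with budget $(S,k)$ satisfies*

$$
\sup_{s,w}R\ \ge\ (1-o(1))\,\frac{\gamma^2}{1+\beta^2N/\bigl((1-b)^2d\bigr)} .
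$$

*(b) Let $n\ge3r$, and suppose that $k=0$ or $rk=o(S)$. For each constant $\varepsilon>0$, some efficient two-stage learner with budget $(S,k)$ satisfies, for all large $d$,*

$$
\sup_{s,w}R\ \le\ (1+\varepsilon)\,\frac{\beta^2}{1+\gamma^2N/d} .
$$

**Proof of (a)** Fix $\kappa\in(b_0,1)$ and a large constant $C$. Draw $s$ as in Theorem 1, and draw $w$ uniformly from the unit sphere. Write $x_0=w\cdot z_0$, and take $g$ from Lemma 2.

Given $s$, the training sample has density $\prod_{t\in\mathcal O}(1+y_t\psi(w\cdot z_t))$ with respect to a measure that does not depend on $w$. So the derivative of $w\mapsto\mathbf E[f\mid w,z_0]$ along the tangent vector $\Pi z_0$ equals $\mathbf E[f\,\Xi\mid w,z_0]$.

The vector field $w\mapsto\Pi z_0$ is the spherical gradient of $x_0$, and its divergence is $-(d-1)x_0$. We integrate by parts over $w$, as in the van Trees inequality (Gill & Levit, 1995). This gives

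$$
\mathbf E[f\,\Xi]=(d-1)\theta,\qquad\text{where }\theta=\mathbf E[fx_0].
$$

Let $h=\psi(x_0)+(\theta-\gamma)x_0$ and $V=\mathbf E(f-h)^2$. Then $\mathbf E[(f-h)x_0]=0$. Hence the risk averaged over $(s,w)$ is

$$
\bar R=V+(\gamma-\theta)^2 .
$$

By Lemma 2, concavity of $F$, and $\mathbf Eg^2\le\beta^2d$, we have $n\,\mathbf Eg^2+\mathbf E\,G(j)\le\beta^2dN$. Apply Theorem 1 for each $w$ and average, using Jensen's inequality. We obtain

$$
\theta\le\sqrt{\lambda V}+d^{-C},\qquad\text{where }\lambda=\frac{\beta^2dN}{p^2(d-1)^2}. \tag{8}
$$

By the Cauchy–Schwarz inequality,

$$
\gamma-d^{-C}\le(\gamma-\theta)+\sqrt{\lambda V}\le\sqrt{1+\lambda}\,\sqrt{\bar R}.
$$

Thus $\bar R\ge(1-o(1))\gamma^2/(1+\lambda)$. This holds for every constant $\kappa\in(b_0,1)$. As $\kappa\to1$, the ratio $p/(1-b)$ tends to one uniformly over $b\le b_0$, which proves (a).

**Proof of (b)** Let $B=k+S/d$ and fix a small constant $\delta>0$. If $\min(m,B)\le\sqrt d$, then $N-n=O(\sqrt d)$, which changes $1+\gamma^2N/d$ only by a factor $1+o(1)$. In that case we use the estimator below with $j=0$. Otherwise let

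$$
j=\bigl\lfloor\min\{(1-\delta)m/2,\ B/\delta\}\bigr\rfloor=\Omega(\sqrt d).
$$

Except with negligible probability, at least $j$ unlabeled examples have their first view present. Select the first $j$ of them, and include their first views in $M_1$. This costs $jr\le rB/\delta=o(S)$ bits. The second stage learns $s$ from its labeled examples, and thereby obtains the labels of the selected ones.

Let $\rho_1$ and $\rho_2$ be the numbers

$$
\frac{(1-\delta)S}{jd}-2\delta^2\qquad\text{and}\qquad\frac kj-2\delta^2,
$$

each clipped to $[0,1/\delta]$. Put $D_i=1-4^{-\rho_i}$. We use Lemma 3 twice, with overhead $\delta^2$. A zero rate means that nothing is sent and the reconstruction is zero. Both messages fit the budget for large $d$. We may treat the simulated channels as exact, at a cost of $O(d^{-C})$ in risk for any chosen $C$.

First, the rest of $M_1$ encodes the $jd$ coordinates of the selected $z_t$ at rate $\rho_1$. This gives reconstructions $\hat z_t$. The residual $z_t-\hat z_t$ is $\mathcal N(0,(1-D_1)I_d)$ and independent of $\hat z_t$.

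Second, let $v=z_0/\|z_0\|$. The message $M_2$ encodes the $j$ standard Gaussians $v\cdot(z_t-\hat z_t)/\sqrt{1-D_1}$ at rate $\rho_2$. Rescaling their reconstructions and adding $v\cdot\hat z_t$ gives estimates $\hat\xi_t$ of $v\cdot z_t$. Put

$$
D=D_1+(1-D_1)D_2=1-4^{-\rho_1-\rho_2}.
$$

Then $\hat\xi_t$ equals $D\,v\cdot z_t$ plus independent centered noise, and $\mathbf E\,\hat\xi_t^2=D$.

With $N'=n+jD$, the second stage computes

$$
W=\sum_{t\text{ labeled}}y_t\,z_t\cdot z_0+\|z_0\|\sum_{t\text{ selected}}y_t\hat\xi_t,
\qquad
\hat x=\frac{\gamma W}{d+\gamma^2N'},
$$

and predicts $f=\psi(\hat x)$. Given $z_0$, the summands are independent. Thus $W$ has mean $\gamma N'x_0$ and variance at most $N'\|z_0\|^2$. It follows that

$$
R\le\beta^2\,\mathbf E(\hat x-x_0)^2\le\beta^2\,\frac{d^2+\gamma^2N'd}{(d+\gamma^2N')^2}=\frac{\beta^2}{1+\gamma^2N'/d}. \tag{9}
$$

It remains to compare $N'$ with $N$. Since $B/j\ge\delta$, we have $\rho_1+\rho_2\ge\min\{(1-5\delta)B/j,\ 1/\delta\}$. Hence $jD\ge(1-5\delta)F(j,B)$. For the two possible values of $j$ before rounding,

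$$
F\bigl((1-\delta)m/2,\ B\bigr)\ge(1-\delta)F(m/2,B),
$$

$$
F(B/\delta,\ B)\ge(1-\delta)B\ln4\ge(1-\delta)F(m/2,B).
$$

Therefore $N'\ge(1-O(\delta))N$. Taking $\delta$ small and $C$ large completes the proof. ■

For a fixed link with $b<1$, both bounds are of order $1/(1+N/d)$. The limitation therefore persists when the two views have constant correlation.

### 3.5. Log-linear Model

Now let $P(y\mid z)\propto\exp(\beta\,y\,w\cdot z)$, so that $\psi(x)=\tanh(\beta x)$. When the signal is weak, the two bounds coincide.

**Corollary 1** *Assume LPN, and let $d^{-O(1)}\le\beta=o(1/\sqrt{\ln d})$. Every efficient two-stage learner has worst-case risk at least $1-o(1)$ times the value in (1). Under the conditions of Theorem 2(b), for every $\varepsilon>0$, some efficient two-stage learner has risk at most $1+\varepsilon$ times that value for all large $d$.*

**Proof** We have $\gamma=(1-o(1))\beta$, so the upper bound follows from Theorem 2(b).

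For the lower bound, choose $L$ with $L^2/\ln d\to\infty$ and $\beta L\to0$. Flatten $\psi$ smoothly outside $[-L,L]$, keeping it odd, with $0\le\psi'\le\beta$ and $|\psi|\le\beta(L+1)$. Since $\Pr(|x|>L)$ is negligible, the law of the sample and the risk change negligibly. The modified link has $b\to0$ and $\gamma=(1-o(1))\beta$. Theorem 2(a) now applies. ■

When unlabeled data are plentiful, $N$ approaches $n+(2\ln2)(k+S/d)$. A bit of the test example's feature vector is then worth $2\ln2$ labeled examples, and a bit of a stored model is worth $(2\ln2)/d$ of them. The constant $2\ln2$ also governs the estimation of a weak correlation between two separate parties (Hadar et al., 2019). Here one party holds both views, and only the cost of computation keeps it from combining them.

## 4. Comparison of Methods

We compare the approaches in the model of Corollary 1, assuming LPN for the lower bounds.

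**Supervised learning.** The estimator in (9), without unlabeled examples, has risk at most $(1+o(1))\beta^2/(1+\beta^2n/d)$.

**Co-training.** Learn $s$ from $n\ge3r$ labels, and label the unlabeled examples whose first view is present. Then use the estimator in (9) with $D=1$. This is one round of co-training. It is efficient, and its risk is at most

$$
(1+o(1))\,\frac{\beta^2}{1+\beta^2(n+m/2)/d}.
$$

The final predictor consists of $s$ and one weight vector, so $O(d\log d)$ bits describe it. We may take $r$ of order $d^{0.01}$.

**Feature generation without a time limit.** Suppose that $m\gamma^2\ge50d$. Use every nonzero parity as an auxiliary problem, and compute $v_{s'}=\sum_t\chi_{s'}(u_t)z_t$ over the $j$ unlabeled examples whose first view is present. The following statements fail with probability $e^{-\Omega(d)}$.

- We have $j\ge m/3$.
- For each wrong key $s'$, the sign $\chi_{s'}(u_t)$ is independent of $z_t$, so $v_{s'}\sim\mathcal N(0,jI_d)$. Since there are $2^{o(d)}$ keys, all these vectors have norm at most $2\sqrt{jd}$.
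- For the true key, $w\cdot v_s$ is a sum of $j$ sub-Gaussian terms of mean $\gamma$. It is therefore at least $j\gamma/2>2\sqrt{jd}$.

Hence the longest vector identifies $s$. The first stage can then evaluate the co-training predictor itself, and output it as a single feature of $O(\log d)$ bits. This attains (1) with $N=m/2$, using no labels. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, the search over keys would be efficient, so Theorem 2(a) needs some hardness assumption.

**Efficient feature generation.** A frozen encoder with $k$ output bits has budget $(nk,k)$. Therefore

$$
N\le n+(2\ln2)\,\frac kd\,(d+n).
$$

If $k=o(d)$, its worst-case risk is at least $(1-o(1))\beta^2/(1+\beta^2n/d)$, which supervised learning already achieves. This holds for every polynomial number of labels, every polynomial corpus and encoder size, and every efficient training procedure.

The failure also shows in classification. For a $\pm1$-valued prediction, the derivation of (8) with $h=0$ gives $\mathbf E[fx_0]=o(1)$ whenever $N=o(d/\beta^2)$. Since $\mathbf E[fy]=\beta\,\mathbf E[fx_0]+O(\beta^3)$, the classifier obtains a vanishing fraction of the Bayes advantage over guessing.

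**Efficient pretraining of a stored model.** Let $m\gg n+d/\beta^2$ and $k=0$. To come within a constant factor of co-training, a model needs $N=\Omega(m)$, and hence $S=\Omega(md)$. It must keep a constant number of bits per coordinate of the corpus, although the final predictor has $O(d\log d)$ bits.

**A linear first view.** The separation does not rely on solving equations modulo two. Let the annotator report the integer $Y=\sum_is_iu_i$, and regard $y=(-1)^Y$ as a superclass to be predicted. The views are independent given $Y$. The first view determines $Y$ through the linear classifier $\arg\max_{Y'}\,(2Y'\sum_is_iu_i-Y'^2)$.

Ordinary least squares now recovers $s$ from $3r$ labels, because full rank modulo two implies full rank over the reals. The lower bounds are unchanged, since Theorem 1 already gives the second stage enough information to compute these labels.

## 5. Conclusion

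We determined what efficient feature generation is worth in a two-view model that satisfies conditional independence and non-degeneracy exactly. Under LPN, its risk is that of a supervised learner with $N$ examples, where $N$ is given by the Gaussian rate–distortion function. An optimal generator only quantizes unlabeled examples and their inner products with the test point. The compact features promised by the two-view analysis exist, and a few labels make them easy to find, but they cannot be produced efficiently before those labels are seen.

The leading constant is established for weak signals, and the order of the risk for fixed signals. The exact constant for fixed signals remains open, as does the case of a computationally unbounded second stage.

## References

Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS 2003*.

Ando, R. K., & Zhang, T. (2007). Two-view feature generation model for semi-supervised learning. *ICML 2007*.

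Azar, E., & Nadler, B. (2024). Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. arXiv:2409.03335.

Barnes, L. P., Han, Y., & Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, *21*.

Blum, A., Furst, M., Kearns, M., & Lipton, R. (1993). Cryptographic primitives based on hard learning problems. *CRYPTO 1993*.

Blum, A., & Mitchell, T. (1998). Combining labeled and unlabeled data with co-training. *COLT 1998*.

Chen, T., Kornblith, S., Swersky, K., Norouzi, M., & Hinton, G. (2020). Big self-supervised models are strong semi-supervised learners. *NeurIPS 2020*.

Cover, T. M., & Thomas, J. A. (2006). *Elements of information theory* (2nd ed.). Wiley.

Dinur, I., Stemmer, U., Woodruff, D. P., & Zhou, S. (2023). On differential privacy and adaptive data analysis with bounded space. arXiv:2302.05707.

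Dziembowski, S. (2006). On forward-secure storage. *CRYPTO 2006*.

Garg, S., Jha, S., Mahloujifar, S., Mahmoody, M., & Wang, M. (2022). Overparameterization from computational constraints. arXiv:2208.12926.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, *1*, 59–79.

Goldwasser, S., Kalai, Y., Peikert, C., & Vaikuntanathan, V. (2010). Robustness of the learning with errors assumption. *ICS 2010*.

Guan, J., Wichs, D., & Zhandry, M. (2022). Incompressible cryptography. *EUROCRYPT 2022*.

Hadar, U., Liu, J., Polyanskiy, Y., & Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC 2019*.

Harsha, P., Jain, R., McAllester, D., & Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Transactions on Information Theory*, *56*, 438–449.

Kakade, S. M., & Foster, D. P. (2007). Multi-view regression via canonical correlation analysis. *COLT 2007*.

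Lee, J. D., Lei, Q., Saunshi, N., & Zhuo, J. (2021). Predicting what you already know helps: Provable self-supervised learning. *NeurIPS 2021*.

Naor, M., & Segev, G. (2009). Public-key cryptosystems resilient to key leakage. *CRYPTO 2009*.

Tosh, C., Krishnamurthy, A., & Hsu, D. (2021). Contrastive learning, multi-view redundancy, and linear models. *ALT 2021*.
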